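\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\title{A short proof that admissible Dudley classes\\ are generically maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
A Dudley class consists of the sets of positivity of the functions in a finite-dimensional affine space. Johnson proved that, under a topological hypothesis satisfied by real analytic functions, such a class attains Sauer's bound on a generic finite sample. His proof uses determinants to show that generic samples are in general position, and then appeals to a theorem of Floyd.

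In this paper we prove Johnson's theorem directly. The classical recurrence for counting sign vectors already shows that the largest possible count is generic, so general position need not be defined or verified. The argument is self-contained, and uses neither determinants nor the theorems of Floyd, Dudley and Sauer.
\end{abstract}

\section{Introduction}

A set system is maximum when each of its finite restrictions is as large as its VC dimension permits. Such systems have small sample compression schemes \cite{FW}, describe the cells of simple hyperplane arrangements \cite{GW}, and yield lower bounds in property testing \cite{BFH}. A large supply of them comes from a theorem of Johnson \cite[Theorem 3.1]{J}, which applies to the sets of positivity of multivariate polynomials and of other linearly parameterized analytic functions.

Johnson's proof has two stages. He first shows, by cofactor expansion, that certain determinants have nowhere dense zero sets, and deduces that a generic sample satisfies two conditions of general position. He then quotes a theorem of Floyd \cite[Theorem 8.2]{F}, by which these conditions imply the maximum property. Guingona, Kolesnikov, Nierwinski and Soucy \cite[Proposition 4.3]{GKNS} treat the analogous problem for zero sets in two stages as well, choosing points in general position greedily and then counting.

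We observe that the counting does the work of both stages. Choose the first sample point $x$ outside the zero set of a single function. Then ask that the remaining points be generic for two spaces: the original one, and its subspace of functions vanishing at $x$. The recurrence which combines the two counts is classical. It goes back to Schl\"afli \cite{Sc}, and the perturbation we use to prove it is that of Cover \cite{C}. Our contribution is to obtain genericity from the recurrence itself, which removes both the determinants and the appeal to Floyd's theorem.

Section 2 gives the definitions and a standard upper bound. Section 3 gives the matching lower bound, the theorem, and its consequence for random samples.

\section{Basic definitions}

Let $\CC$ be a family of subsets of a set $X$. For $Y \subseteq X$ write $\CC|_Y = \{C \cap Y : C \in \CC\}$. The \textit{VC dimension} of $\CC$ is the supremum of the sizes of the finite sets $Y$ for which $\CC|_Y$ has $2^{|Y|}$ members. Put $\binom{m}{\leq d} = \sum_{i=0}^d \binom{m}{i}$, and $\binom{m}{\leq -1}=0$. Pascal's rule gives
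\begin{equation}\label{E:pascal}
\binom{m}{\leq d} = \binom{m-1}{\leq d} + \binom{m-1}{\leq d-1} \qquad (m \geq 1,\ d \geq 0).
\end{equation}
The family $\CC$ is \textit{maximum of VC dimension $d$} if $\CC|_Y$ has exactly $\binom{|Y|}{\leq d}$ members for every finite $Y \subseteq X$. Since $\binom{m}{\leq d} = 2^m$ precisely when $m \leq d$, the VC dimension of such a family is indeed $d$, provided $|X| \geq d$.

For $g : X \to \R$ let $pos(g) = \{x : g(x) > 0\}$. By an \textit{affine space} we mean a translate $\A$ of a finite-dimensional vector space of real-valued functions on $X$. The family $Pos(\A) = \{pos(g) : g \in \A\}$ is called a \textit{Dudley class} \cite{BL}.

We say that a point $x$ \textit{cuts} $\A$ if two members of $\A$ take different values at $x$. In that case $g \mapsto g(x)$ is a non-constant affine function on $\A$, so
\[
\A_x = \{g \in \A : g(x) = 0\}
\]
is an affine space of dimension $\dim \A - 1$.

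\medskip
\noindent\textbf{Example:} The functions $a + bu + cv - u^2 - v^2$ of $(u,v) \in \R^2$ form an affine space $\A$ of dimension $3$, whose non-empty sets of positivity are the open disks. Every point $x$ cuts $\A$, and $\A_x$ gives the disks with $x$ on their boundary.
\medskip

The next lemma is well known. Its first assertion follows from Sauer's lemma \cite{Sa,Sh} and Dudley's theorem \cite{WD}, and its second is a general property of maximum classes (see \cite{GW,FW}). We prove it directly so as to depend on none of these.

\begin{lemma}\label{L:upper}
Let $\A$ be an affine space of dimension $d$ and let $Y \subseteq X$ be finite. Then $Pos(\A)|_Y$ has at most $\binom{|Y|}{\leq d}$ members. If it has exactly this many, it is maximum of VC dimension $d$.
\end{lemma}

\begin{proof}
We use induction on $|Y|$, the case $Y = \emptyset$ being trivial. Take any $x \in Y$ and put $Z = Y \setminus \{x\}$. Then
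\[
\bigl| Pos(\A)|_Y \bigr| = \bigl| Pos(\A)|_Z \bigr| + t,
\]
where $t$ counts the sets $T \subseteq Z$ such that both $T$ and $T \cup \{x\}$ belong to $Pos(\A)|_Y$. Given such a $T$, take $g, g' \in \A$ defining these two sets. Then $g(x) \leq 0 < g'(x)$, so $x$ cuts $\A$ and some convex combination of $g$ and $g'$ lies in $\A_x$. This combination still defines $T$ on $Z$. By induction, then, $t \leq \binom{|Z|}{\leq d-1}$ and $\bigl| Pos(\A)|_Z \bigr| \leq \binom{|Z|}{\leq d}$, and (\ref{E:pascal}) gives the bound. Equality for $Y$ forces equality for $Z$. As $x$ was arbitrary, equality passes to every subset of $Y$.
\end{proof}

\section{Results}

We now show that the bound of Lemma \ref{L:upper} is attained generically. The plan is to count only the sets defined by functions with no zero on the sample. These survive small changes in the sample, which gives openness, and small changes in the function, which gives the recurrence (Lemma \ref{L:lower}). Johnson's theorem follows on comparing the two bounds (Theorem \ref{T:main}).

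\subsection{}

Let $X$ be a topological space, and give $X^N$ the product topology. Following \cite{J}, a finite-dimensional vector space $\F$ of continuous real-valued functions on $X$ is \textit{admissible} if no non-zero member of $\F$ vanishes on a non-empty open set. Equivalently, $\{x : h(x) \neq 0\}$ is dense for each non-zero $h \in \F$.

A function $g$ \textit{realizes} the sign vector $\sigma \in \{-1,1\}^N$ on $q \in X^N$ if $\sigma_i g(q_i) > 0$ for all $i$. Let $s(\A,q)$ be the number of sign vectors realized on $q$ by members of $\A$, and put
\[
U_N(\A) = \left\{ q \in X^N : s(\A,q) \geq \binom{N}{\leq \dim \A} \right\}.
\]

\begin{lemma}\label{L:lower}
If $\F$ is admissible and $\A \subseteq \F \setminus \{0\}$ is an affine space, then $U_N(\A)$ is open and dense in $X^N$ for every $N \geq 0$.
\end{lemma}

\begin{proof}
A continuous function realizing $\sigma$ on $q$ does so on all tuples near $q$. There are only finitely many $\sigma$, so $U_N(\A)$ is open.

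We prove density by induction on $N$, for all $\A$ at once. The case $N = 0$ is trivial. If $\dim \A = 0$ then $\A = \{g\}$ with $g \neq 0$, and $U_N(\A) = \{x : g(x) \neq 0\}^N$ is dense. So suppose that $N \geq 1$ and $\dim \A \geq 1$.

Let $x$ cut $\A$, so that $h(x) \neq 0$ for some difference $h$ of two members of $\A$. Suppose $g \in \A$ realizes $\sigma$ on $q \in X^{N-1}$. For small $\varepsilon > 0$, the two functions $g \pm \varepsilon h \in \A$ also realize $\sigma$ on $q$, and neither vanishes at $x$. If $g \in \A_x$, they have opposite signs at $x$. Thus each sign vector realized by $\A$ on $q$ extends to one realized by $\A$ on $(x,q)$, and those realized by $\A_x$ extend in both ways:
\[
s(\A,(x,q)) \geq s(\A,q) + s(\A_x,q).
\]
By (\ref{E:pascal}), it follows that
\begin{equation}\label{E:step}
\{x\} \times \bigl( U_{N-1}(\A) \cap U_{N-1}(\A_x) \bigr) \subseteq U_N(\A) \qquad \text{whenever $x$ cuts $\A$.}
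\end{equation}

The points which cut $\A$ are dense in $X$, by admissibility applied to any one non-zero difference of members of $\A$. For each such point, the two sets intersected in (\ref{E:step}) are open and dense by induction, so their intersection is dense. Hence $U_N(\A)$ meets every non-empty open box in $X \times X^{N-1}$.
\end{proof}

For $q \in X^N$, let $range(q)$ denote the set of its entries.

\begin{theorem}[Johnson]\label{T:main}
Let $X$ be an infinite topological space, and let $f_0, \ldots, f_n : X \to \R$ be linearly independent functions whose span is admissible. Let $\CC = Pos(f_0 - span\langle f_1, \ldots, f_n \rangle)$ and $N > n$. Then $\CC|_{X_0}$ is maximum of VC dimension $n$ for some $X_0 \subseteq X$ with $|X_0| = N$. Moreover, $\CC|_{range(q)}$ is maximum of VC dimension $n$ for all $q$ in a dense open subset of $X^N$.
\end{theorem}

\begin{proof}
By linear independence, $\A = f_0 - span\langle f_1, \ldots, f_n \rangle$ has dimension $n$ and does not contain $0$. So $U_N(\A)$ is open and dense by Lemma \ref{L:lower}. Take any $q \in U_N(\A)$ and put $X_0 = range(q)$. Functions realizing different sign vectors on $q$ define different subsets of $X_0$, so Lemma \ref{L:upper} gives
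\[
\binom{N}{\leq n} \leq s(\A,q) \leq \bigl| \CC|_{X_0} \bigr| \leq \binom{|X_0|}{\leq n} \leq \binom{N}{\leq n}.
\]
Equality holds throughout, and by the same lemma $\CC|_{X_0}$ is maximum of VC dimension $n$. If $n \geq 1$, the last equality forces $|X_0| = N$. If $n = 0$, then $\CC$ has one member and any $N$ distinct points will do.
\end{proof}

The statement in \cite{J} also assumes that every $X^N$ is a Baire space. We have not used this. It can be dropped from the original proof too, since only finite unions of nowhere dense sets occur there.

The inclusion (\ref{E:step}) also yields Johnson's result on random samples \cite[Corollary 3.3]{J}. For this we need a standard fact, which we recall with Mityagin's proof \cite{M}.

\begin{proposition}\label{P:null}
A non-zero real analytic function $g$ on a connected open subset of $\R^k$ has a zero set of Lebesgue measure zero.
\end{proposition}

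\begin{proof}
By the identity theorem, there is no point at which all derivatives of $g$ vanish. So at each zero of $g$, some derivative $\partial^\alpha g$ (possibly $g$ itself) vanishes and has non-zero gradient. For each of the countably many $\alpha$, such points form a smooth hypersurface, which has measure zero.
\end{proof}

\begin{corollary}
Let $X$ be $[0,1]^k$ or $\R^k$, let $f_0, \ldots, f_n$ be linearly independent real analytic functions on $X$, and define $\CC$ as in Theorem \ref{T:main}. Let $N > n$, and draw $q \in X^N$ from a distribution which is absolutely continuous with respect to Lebesgue measure. Then almost surely $\CC|_{range(q)}$ is maximum of VC dimension $n$.
\end{corollary}

\begin{proof}
Let $\F = span\langle f_0, \ldots, f_n \rangle$. By Proposition \ref{P:null}, applied to the interior of $X$, each non-zero member of $\F$ is non-zero almost everywhere. In particular $\F$ is admissible. By the proof of Theorem \ref{T:main}, it suffices to show that the open set $U_N(\A)$ is co-null for every $N$ and every affine space $\A \subseteq \F \setminus \{0\}$. This is clear if $N = 0$ or $\dim \A = 0$. Otherwise almost every $x$ cuts $\A$, and for each such $x$ the intersection in (\ref{E:step}) is co-null by induction on $N$. Fubini's theorem completes the proof.
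\end{proof}

The corollary covers the examples given in \cite{J}, among them Euclidean balls and the sets of positivity of multivariate and trigonometric polynomials.

Finally, although we have not needed general position, $U_N(\A)$ contains every sample produced by Johnson's proof. With $d = \dim \A$, those samples $q$ satisfy Floyd's conditions: members of $\A$ take arbitrarily prescribed values at any $d$ or fewer entries of $q$, and no member vanishes at $d+1$ entries. If $N = 0$ or $d = 0$, these conditions give $q \in U_N(\A)$ at once. Otherwise the first entry $x$ cuts $\A$, and the remaining entries satisfy the conditions for both $\A$ and $\A_x$. So $q \in U_N(\A)$ by induction and (\ref{E:step}).

\end{document}
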